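# The Number of Wealth Levels Needed to Make a Risk-Sensitive POMDP Risk-Neutral

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Partially Observable Markov Decision Process (POMDP) whose agent maximizes the expected utility of its final wealth can be passed to an ordinary solver once a wealth level is added to its state. We ask how many states such a reduction needs to preserve the value of every policy within $\epsilon$. Let $S$ be the number of states and $N$ the horizon, and scale wealth to $[-1,1]$. We obtain three results.

(i) Any approximation of the utility by a sum of cosines gives a reduction in which frequency $\omega$ costs $O(1+\min\{\omega,\sqrt N\})$ hidden levels.

(ii) For every continuous utility, no method of reduction has a much smaller worst-case overhead. Any method can be replaced by one of this form with polylogarithmically larger overhead and error $4\epsilon$, away from the two ends of the wealth range.

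(iii) For every fixed continuous piecewise linear utility that is not affine, $S\epsilon^{-2/3}\min\{\sqrt N,\epsilon^{-2/3}\}$ states are sufficient and, in the worst case, necessary, up to polylogarithmic factors. If the policy may see the wealth level, the number of levels rises to $\epsilon^{-1}\min\{\sqrt N,\epsilon^{-1}\}$, again up to such factors.

The logarithms involve $S$, $1/\epsilon$, the size of the reduction's rewards and the continuity scale of the utility. The lower bounds assume a horizon that is at least polylogarithmic in the same quantities.

**Keywords:** POMDPs, Utility Theory, State Augmentation, Lower Bounds

## 1. INTRODUCTION

An agent that manages money, fuel or time is seldom indifferent to risk. Its preferences are usually described by a utility function $U$ of its final wealth. Marecki and Varakantham [16] studied this objective in POMDPs and designed a dedicated solver for piecewise linear $U$. They also considered adding a sampled wealth level to the state and calling an ordinary solver. They set this option aside because it multiplies the state space, and because the number of samples needed for a given accuracy is hard to predict.

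State augmentation nevertheless remains the standard way to handle utilities [4, 5, 13, 17]. Existing analyses bound the error of particular discretizations. They do not tell us how small the augmented model can be, or whether its levels should stand for amounts of wealth at all.

This paper answers both questions, up to logarithmic factors, for reductions that preserve policy values. We first build reductions from hidden *clocks*, each of which stores wealth modulo some period (Theorem 1). Our main result is that clocks are nearly optimal for every continuous utility, away from the ends of the wealth range, even against reductions with arbitrary time-dependent dynamics (Theorem 2). For piecewise linear utilities we then determine the dependence on the number of states, the horizon and the accuracy (Theorem 4). At long horizons the overhead is $\epsilon^{-4/3}$, whereas levels that the policy can see cost $\epsilon^{-2}$ (Theorem 5). The lower bounds in these theorems need a horizon that is at least polylogarithmic, and those for hidden levels weaken with the logarithm of the reduction's rewards. All of them concern model size rather than running time.

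## 2. MOTIVATION

Consider an investor who trades for $N$ periods in a market with a hidden regime. She gains or loses at most $1/N$ per period, and losses count double: $U(w)=\min\{w,2w\}$. We want an ordinary POMDP that values each of her policies correctly within $\epsilon$.

The usual approach keeps her wealth on a grid. Rounding to the nearest point requires a spacing of about $\epsilon/N$. Rounding at random, without bias, allows a coarser grid because the errors tend to cancel.

The model, however, only has to be right *on average*. Write $U$ approximately as a sum of cosines, and let the model secretly draw one term before trading starts. For a term of frequency $\omega$, it is enough to follow wealth modulo $2\pi/\omega$ on a small noisy cycle. The noise shrinks the expected cosine by a known factor, which the final payoff can undo. The policy never learns which term was drawn, so it cannot exploit the draw. The resulting numbers of levels are as follows, with constants and logarithms omitted.

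| Scheme | Levels | As $N\to\infty$ |
|---|---|---|
| Grid, nearest rounding | $N/\epsilon$ | unbounded |
| Grid, random rounding | $\epsilon^{-1}\min\{\sqrt N,\epsilon^{-1}\}$ | $\epsilon^{-2}$ |
| Hidden clocks | $\epsilon^{-2/3}\min\{\sqrt N,\epsilon^{-2/3}\}$ | $\epsilon^{-4/3}$ |

Most of the paper is devoted to proving that the last row cannot be improved.

## 3. REDUCTIONS AND TRACKERS

A Risk-Sensitive POMDP, or *problem*, consists of $S$ states, finite sets of actions and observations, an initial distribution, transition and observation probabilities, rewards $R(s,a)$, a horizon $N$ and a utility $U$. We choose units so that the initial wealth is $0$ and $|R(s,a)|\le 1/N$. The wealth after $t$ epochs is $W_t=r_0+\dots+r_{t-1}\in[-1,1]$. A policy $\pi$ chooses actions from past actions and observations, and its value is $\mathbb E^\pi U(W_N)$.

An *ordinary* POMDP values a policy by its expected total reward. We allow it a terminal reward, and we allow its dynamics and rewards to depend on time. Its *scale* is the sum, over all epochs including the terminal one, of the largest absolute reward in that epoch.

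An *$\epsilon$-reduction* of a problem is an ordinary POMDP with the same actions, observations and horizon, in which the value of every policy is within $\epsilon$ of its value in the problem. An optimal policy of the reduction is then $2\epsilon$-optimal for the problem. For fixed $U$ and $N$, define

$$K^*(S,\epsilon,B)$$

as the least $K$ such that every problem with at most $S$ states has an $\epsilon$-reduction with at most $K$ states and scale at most $B$. A reduction need not resemble the problem, and it need not be efficiently computable.

State augmentation is a special kind of reduction. A *tracker* with $K$ levels has an initial distribution on the levels, stochastic matrices $P_t(r)$ that are measurable in $r\in[-1/N,1/N]$, and a payoff function $g$. On reading the reward $r_t$, it moves from level $Y_t$ to level $Y_{t+1}$ according to $P_t(r_t)$. For a reward sequence $\mathbf r$, let $G(\mathbf r)=\mathbb E\,g(Y_N)$.

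The *product* of a problem and a tracker has the $SK$ states $(s,y)$. The component $s$ and the observations behave as in the problem, the component $y$ reads $R(s,a)$, and the only reward is the terminal payoff $g(y)$. The level affects neither $s$ nor the observations. Conditioning on the trajectory of the problem therefore shows that

$$\text{the value of }\pi\text{ in the product is }\ \mathbb E^\pi G(\mathbf r).\tag{1}$$

## 4. BUILDING REDUCTIONS FROM CLOCKS

A *cosine sum* is a finite expression $T(w)=\sum_j c_j\cos(\omega_jw+\varphi_j)$ with $c_j>0$ and $\omega_j\ge0$. Its *amplitude* and *cost* are

$$\operatorname{amp}(T)=\sum_jc_j,\qquad \Lambda(T)=\sum_j\big(1+\min\{\omega_j,\sqrt N\}\big).$$

**THEOREM 1.** *For every cosine sum $T$ there is a time-independent tracker with at most $4\Lambda(T)$ levels and $|g|\le e\cdot\operatorname{amp}(T)$ such that $G(\mathbf r)=T(W_N)$ for all $\mathbf r$. Hence, if $|T-U|\le\epsilon$ at every final wealth that a problem can reach, that problem has an $\epsilon$-reduction with at most $4S\Lambda(T)$ states and scale at most $e\cdot\operatorname{amp}(T)$.*

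**PROOF.** For a frequency $\omega$, let $m=4\lceil\max\{1,\min\{\omega,\sqrt N\}\}\rceil$. By Lemma 1 in the Appendix, for each $|r|\le1/N$ there is a distribution $p_r$ on $\mathbb Z_m$ with

$$\sum_{x\in\mathbb Z_m}p_r(x)\,e^{2\pi ix/m}=e^{-1/N}e^{i\omega r}.$$

The *clock* of frequency $\omega$ starts at $0\in\mathbb Z_m$. On reading $r$, it adds an independent sample from $p_r$. Its final position thus satisfies $\mathbb E\,e^{2\pi iY_N/m}=e^{-1}e^{i\omega W_N}$.

Take the disjoint union of the clocks for the frequencies $\omega_j$, and start in clock $j$ with probability $c_j/\operatorname{amp}(T)$. At position $y$ of clock $j$, pay $e\cdot\operatorname{amp}(T)\cos(2\pi y/m_j+\varphi_j)$. Then $G(\mathbf r)=T(W_N)$, and the second statement follows from (1). □

## 5. CLOCKS ARE NEARLY OPTIMAL

We now prove a converse: every small reduction yields a cheap cosine sum.

**THEOREM 2.** *For each $\gamma\in(0,1/3)$ there is a constant $C$ with the following property. Let $0<\epsilon\le1\le B$ and $0<\delta\le\gamma$. Let $U$ be continuous, with $|U(w)-U(w')|\le\epsilon$ whenever $|w-w'|\le\delta$. Put*

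$$L=\Big\lceil\log_2\frac{6B}{\epsilon\delta}\Big\rceil,$$

*and assume that $N\ge CL^4$ and that $K=K^*(1,\epsilon,B)$ is finite. Then there is a cosine sum $T$ with*

$$\Lambda(T)\le CL^9K,\qquad \operatorname{amp}(T)\le 2^LB,\qquad |T-U|\le4\epsilon\ \text{ on }[-1+3\gamma,\,1-3\gamma].$$

Suppose, then, that some method reduces all one-state problems to $K$ states. By Theorems 1 and 2, clocks with $O(L^9K)$ levels in total give a $4\epsilon$-reduction of every problem whose final wealth stays in the stated interval.

The proof feeds the reduction a random reward sequence and shows that it must pay separately for each frequency it retains.

### 5.1 The Test Sequence

Fix $\gamma\in(0,1/3)$ and an integer $L\ge1$, and set

$$\eta=(400L)^{-2},\qquad J=3L/\eta,\qquad Q=\lceil 6JL/\gamma\rceil,\qquad \tau=\lceil 2N/Q\rceil .$$

Thus $Q=O(L^4/\gamma)$. Assume $N\ge Q$. A *move* of size $x$ over $t$ epochs gives the reward $x/t$ in each of them, which is allowed if $|x|\le t/N$.

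For each $M\in\{1,2,4,\dots,2^{L-1}\}$, let $n$ be the largest power of two not exceeding $\max\{1,\min\{M^2,N\}/Q^2\}$, and let $h=1/(8\pi M\sqrt n)$. An *$M$-round* lasts $2\tau$ epochs and consists of:

1. a *shuffle*, which is a move over $\tau$ epochs whose size is uniform on $[0,2/Q]$;
2. $2n-2$ *steps*, each a move over $\lfloor\tau/(2n)\rfloor$ epochs whose size is $\pm h/2$ with equal probability;
3. zero rewards in the remaining epochs.

These moves are allowed. For the shuffle, $\tau/N\ge2/Q$. Steps occur only if $n\ge2$, in which case $2n\le\tau$ and $Q\sqrt n\le M$. Hence $\lfloor\tau/(2n)\rfloor/N\ge1/(2nQ)\ge h/2$.

The *test* consists of $J$ rounds for each $M$, in a fixed order. Every move is drawn independently of everything before it. The test lasts $2\tau JL\le6JLN/Q\le\gamma N$ epochs, so it changes wealth by at most $\gamma$.

### 5.2 Each Retained Frequency Costs Levels

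Let $Y_t$ be a process that evolves as a $K$-level tracker during the test. Its earlier behavior is arbitrary. Let $\psi\in\mathbb C^p$ be a random unit vector that is determined before the test. Theorem 2 uses only $\psi=1$; in Section 6.1, $\psi$ will record a hidden state. For an integer $k$, define

$$u_t(k)=\mathbb E\big[\psi\,e^{i\pi kW_t}\mid Y_t\big],\qquad \Gamma_t(k)=\mathbb E\big[u_t(k)u_t(k)^*\big].$$

Let $\mu(k)$ be the number of eigenvalues of $\Gamma_t(k)$ that are at least $16^{-L}$ at the end of the test.

**THEOREM 3.** *If $N\ge Q$, then*

$$\sum_{1\le k<2^L}\mu(k)\min\{k,\sqrt N\}\le 23\,LQ^2K .$$

**PROOF.** Fix $M$ and a residue class modulo $Q$. Consider only those $k\in[M,2M)$ that lie in this class, and let $d$ be the sum of their $\mu(k)$. We claim that

$$d\sqrt n\le 8K.\tag{2}$$

For these $k$ we have $\min\{k,\sqrt N\}\le2\sqrt2\,Q\sqrt n$. Summing (2) over the $Q$ classes and the $L$ values of $M$ therefore proves the theorem.

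Assume $d\ge1$. We prove (2) in five stages. The idea is that, in a suitable round, the tracker is confined to about $K/d$ levels, while following the steps of that round requires about $\sqrt n$ levels.

**Stage 1: Find a round in which little is lost.**

Let $t<t'$ be boundaries between moves of the test, and let $X=W_{t'}-W_t$. Given $Y_t$, the pair $(X,Y_{t'})$ is independent of $(\psi,W_t)$. Hence $u_{t'}(k)=\mathbb E[e^{i\pi kX}u_t(k)\mid Y_{t'}]$. Conditional expectation is an orthogonal projection, so

$$\mathbb E[DD^*]=\Gamma_t(k)-\Gamma_{t'}(k)\qquad\text{for } D=u_{t'}(k)-e^{i\pi kX}u_t(k).\tag{3}$$

In particular, $\Gamma_t(k)$ is nonincreasing in the semidefinite order.

For each $k$, project $\psi$ onto the span of the $\mu(k)$ eigenvectors counted above. We may then regard $u_t(k)$ as a vector in $\mathbb C^{\mu(k)}$. Equation (3) still holds, and $16^{-L}I\preceq\Gamma_t(k)\preceq I$ at all move boundaries. The quantity $\sum_k\ln\det\Gamma_t(k)$ is nonincreasing, and over the whole test it falls by at most $dL\ln16\le3Ld$. So in one of the $J$ $M$-rounds it falls by at most $\eta d$.

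Fix that round, and mark its beginning and end by the subscripts $\mathrm b$ and $\mathrm e$. Applying $1-x\le-\ln x$ to eigenvalues gives

$$\sum_k\operatorname{tr}\Big(I-\Gamma_{\mathrm b}(k)^{-1/2}\,\Gamma_{\mathrm e}(k)\,\Gamma_{\mathrm b}(k)^{-1/2}\Big)\le\eta d.\tag{4}$$

**Stage 2: Normalize.**

From now on, $Y_j$ and $u_j(k)$ refer to the moment after the shuffle and $j$ steps of this round. Let $X$ be the size of the shuffle. Let $h\xi_j$ be the total size of the first $j$ steps, so that $\xi_j$ is a sum of $j$ independent fair signs $\pm\frac12$. Concatenating over $k$, define vectors in $\mathbb C^d$ by

$$\zeta=\big(e^{i\pi kX}\,\Gamma_{\mathrm b}(k)^{-1/2}u_{\mathrm b}(k)\big)_k,\qquad v_j=\big(\Gamma_{\mathrm b}(k)^{-1/2}u_j(k)\big)_k .$$

The vector $v_j$ is a function of $Y_j$, and we write $v_j[y]$ for its value at level $y$.

Distinct values of $k$ differ by a multiple of $Q$, so $\mathbb E\,e^{i\pi(k-k')X}=0$. Since $X$ is independent of $Y_{\mathrm b}$,

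$$\mathbb E[\zeta\zeta^*]=I.\tag{5}$$

For a coordinate $\alpha$ in the block of $k$, put $\theta_\alpha=\pi kh$. Then $\theta\le\theta_\alpha<2\theta$, where $\theta=1/(8\sqrt n)$. Put $\ell_j=(\mathbb E\|v_{j-1}\|^2-\mathbb E\|v_j\|^2)/d$. By (3) and (4), we have $\ell_j\ge0$, $\sum_j\ell_j\le\eta$, and

$$\frac1d\sum_\alpha\mathbb E\big|v_j(\alpha)-e^{i\theta_\alpha\xi_j}\zeta(\alpha)\big|^2\le\eta,\tag{6}$$

$$\frac1d\sum_\alpha\mathbb E\big|v_{j'}(\alpha)-e^{i\theta_\alpha(\xi_{j'}-\xi_j)}v_j(\alpha)\big|^2=\ell_{j+1}+\dots+\ell_{j'}\qquad(j<j').\tag{7}$$

We now make the coordinate $\alpha$ random and change the measure by setting

$$\tilde{\mathbb E}\,F=\frac1d\sum_\alpha\mathbb E\big[\,|\zeta(\alpha)|^2F(\alpha)\big].$$

By (5), this defines a probability measure $\tilde{\mathbb P}$. The weight is determined before the first step. Under $\tilde{\mathbb P}$, the steps after the $j$th are therefore still independent fair signs, independent of $(\alpha,\zeta,Y_j)$.

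**Stage 3: Confine the tracker to few levels.**

For $0\le m\le2n-2$, let $A_m$ be the random set of levels $y$ such that $v_m[y]\ne0$ and

$$|\langle v_m[y],\zeta\rangle|^2\ge\tfrac12\|v_m[y]\|^2\|\zeta\|^2 .$$

By (5), summing over the levels with $v_m[y]\ne0$,

$$\tilde{\mathbb E}|A_m|=\frac1d\,\mathbb E\big[\|\zeta\|^2|A_m|\big]\le\frac2d\sum_y\frac{\mathbb E|\langle v_m[y],\zeta\rangle|^2}{\|v_m[y]\|^2}\le\frac{2K}d.\tag{8}$$

If $\|v_m-\zeta\|^2<\frac12\|\zeta\|^2$, then $v_m\neq0$, and the squared distance from $\zeta$ to the complex line through $v_m$ is below $\frac12\|\zeta\|^2$. In that case $Y_m\in A_m$. Using (6), the bound $|e^{ix}-1|\le|x|$ and $\mathbb E\,\xi_m^2\le n/2$, we obtain

$$\tilde{\mathbb P}(Y_m\notin A_m)\le\frac2d\,\mathbb E\|v_m-\zeta\|^2\le4\eta+4(2\theta)^2\frac n2=4\eta+\frac18.\tag{9}$$

**Stage 4: Compare one phase with a random walk.**

Write $n=2^q$ and fix $m\in\{n-1,\dots,2n-2\}$. Let $\phi_j=\arg v_j(\alpha)$, with $\arg0=0$. Let $\Phi$ be the set of the phases $\arg v_m[y](\alpha)$ for $y\in A_m$. This set is determined by $(\alpha,\zeta)$.

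Lemma 3, applied to $\Phi$ and $\theta_\alpha$, provides functions $f_t$ from the circle to $[0,1]$ such that:

- $f_0=1$ on $\Phi$;
- $f_{t+s}$ is the average of $f_t$ over $s$ independent shifts by $\pm\theta_\alpha/2$;
- $f_t$ has Lipschitz constant at most $1/(\theta\sqrt{t+1})$;
- $f_{n-1}\le2|A_m|/\sqrt n$.

Together with (8), this gives

$$\tilde{\mathbb P}(Y_m\in A_m)\le\tilde{\mathbb E}f_0(\phi_m),\qquad \tilde{\mathbb E}f_{n-1}(\phi_{m-n+1})\le\frac{4K}{d\sqrt n}.\tag{10}$$

We connect these two expectations through blocks of doubling length. For $0\le\nu<q$, let $j=m+1-2^{\nu+1}$ and $j'=m+1-2^\nu$. Put $\hat\phi=\phi_j+\theta_\alpha(\xi_{j'}-\xi_j)$. By the independence noted in Stage 2,

$$\tilde{\mathbb E}f_{m-j}(\phi_j)=\tilde{\mathbb E}f_{m-j'}(\hat\phi).$$

It remains to compare $\hat\phi$ with $\phi_{j'}$. By (6), the event $|v_j(\alpha)|<\frac12|\zeta(\alpha)|$ has $\tilde{\mathbb P}$-probability at most $4\eta$. For complex numbers $x$ and $x'\ne0$, the arc distance between their arguments is at most $\pi|x-x'|/|x'|$. Outside that event, the arc distance between $\phi_{j'}$ and $\hat\phi$ is therefore at most

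$$2\pi\,\big|v_{j'}(\alpha)-e^{i\theta_\alpha(\xi_{j'}-\xi_j)}v_j(\alpha)\big|\,\big/\,|\zeta(\alpha)| .$$

Since $m-j'+1=2^\nu$, the Lipschitz bound, the Cauchy–Schwarz inequality and (7) yield

$$\tilde{\mathbb E}f_{m-j'}(\phi_{j'})-\tilde{\mathbb E}f_{m-j}(\phi_j)\le4\eta+\frac{2\pi}{\theta\,2^{\nu/2}}\,(\ell_{j+1}+\dots+\ell_{j'})^{1/2}.\tag{11}$$

**Stage 5: Average over $m$.**

Fix $\nu$ and let $m$ range over its $n$ values. Each term of the sequence $\ell$ occurs in (11) for at most $2^\nu$ of them. By concavity of the square root, the right side of (11) averages to at most

$$4\eta+\frac{2\pi}{\theta}\sqrt{\eta/n}=4\eta+16\pi\sqrt\eta .$$

Summed over $\nu$, the left sides of (11) telescope to the difference of the two expectations in (10). Combining this with (9) gives

$$\frac78-4\eta\le\frac{4K}{d\sqrt n}+q\,(4\eta+16\pi\sqrt\eta).$$

Since $q\le2L$ and $\sqrt\eta=1/(400L)$, the terms containing $\eta$ total less than $3/8$. Hence $4K/(d\sqrt n)\ge1/2$, which is (2). □

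### 5.3 Extracting the Cosine Sum

**PROOF OF THEOREM 2.** Consider the problem with one state and one observation whose actions are the multiples of $\delta/N$ in $[-1/N,1/N]$. The reward of each action is the action itself. Take an $\epsilon$-reduction with at most $K$ states and scale at most $B$, and remove its running rewards by Lemma 2. Let it read an arbitrary reward by rounding toward zero, which changes the final wealth by at most $\delta$. We obtain a tracker with at most $K+2$ levels, $|g|\le B$ and $|G(\mathbf r)-U(W_N)|\le2\epsilon$ for all $\mathbf r$. In particular, $|U|\le3B$.

Choose $C$ so that $N\ge Q$, and place the test at the end of the horizon. Use the earlier epochs for one move whose size is uniform on $[-1+\gamma,1-\gamma]$. Then $W_N$ has density $\chi/(2-2\gamma)$, where $0\le\chi\le1$ and $\chi(w)=1$ for $|w|\le1-2\gamma$. Define

$$F(w)=\chi(w)\,\mathbb E[g(Y_N)\mid W_N=w],$$

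and extend $F$ with period $2$. We have $|F|\le B$, and $|F-U|\le2\epsilon$ almost everywhere on $|w|\le1-2\gamma$. With $\psi=1$, the Fourier coefficients of $F$ satisfy

$$|\hat F(\pm k)|=(1-\gamma)\,\big|\mathbb E[g(Y_N)e^{i\pi kW_N}]\big|\le B\sqrt{\Gamma_N(k)}.\tag{12}$$

Consider the Fejér mean $\sum_{|k|<2^L}(1-|k|2^{-L})\hat F(k)e^{i\pi kw}$. It is the convolution of $F$ with a probability density on $[-1,1]$ that is bounded by $2^{-L-1}x^{-2}$. This density has mass at most $2^{-L}/\delta$ outside $[-\delta,\delta]$. For $|w|\le1-3\gamma$, the Fejér mean is therefore within $3\epsilon+4B2^{-L}/\delta$ of $U(w)$.

Delete the terms $\pm k$ for which $k\ge1$ and $\mu(k)=0$, and call the result $T$. By (12), the deleted terms total at most $2^{L+1}B4^{-L}$. The error of $T$ is thus at most $3\epsilon+6B2^{-L}/\delta\le4\epsilon$.

Since $F$ is real, $T$ is a cosine sum. Parseval's identity and the Cauchy–Schwarz inequality bound its amplitude by $2^{(L+1)/2}B\le2^LB$. Finally, Theorem 3 gives

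$$\Lambda(T)\le1+(1+\pi)\cdot23LQ^2(K+2)\le CL^9K.\qquad\square$$

## 6. PIECEWISE LINEAR AND THRESHOLD UTILITIES

In Sections 6.1 and 6.2, $U$ is continuous and piecewise linear but not affine. All constants depend only on $U$. Let $\lambda\ge1$ be a Lipschitz constant of $U$, and let its slope jump by $\kappa\ne0$ at an interior point $w_0$. Fix $\gamma>0$ such that $[w_0-7\gamma,w_0+7\gamma]$ lies in $[-1,1]$ and contains no other breakpoint.

### 6.1 The Size of the Smallest Reduction

**THEOREM 4.** *For such $U$ there are $c,C>0$ with the following property. Let $0<\epsilon<c$ and $S\ge2$, and put $\Psi=\epsilon^{-2/3}\min\{\sqrt N,\epsilon^{-2/3}\}$.*

*(a) For every $N$, $\ K^*(S,\epsilon,C)\le C\,S\,\Psi\log^{2/3}(1/\epsilon)$.*

*(b) If $B\ge1$ and $N\ge C\log^4(SB/\epsilon)$, then $K^*(S,\epsilon,B)\ge c\,S\,\Psi/\log^9(SB/\epsilon)$.*

**PROOF.** Part (a) follows from Theorem 1 and Lemma 4, with $M$ a large constant multiple of $\epsilon^{-2/3}\log^{1/3}(1/\epsilon)$. We prove (b) in three stages.

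**Stage 1: Construct the problem.**

Let $p$ be the largest power of two below $S$, so that $p\ge S/2$. Let $\Pi$ be the $p\times p$ Sylvester–Hadamard matrix with each $-1$ replaced by $0$. On vectors whose entries sum to zero, $\Pi$ acts as half the Hadamard matrix. Hence $\Pi$ has at least $p/2$ singular values that are at least $\sqrt p/2$. This also holds for $p=1$.

The problem has one observation, the states $1,\dots,p$, and an absorbing state $\bot$. It starts in state $1$. An action consists of a command and a multiple $r$ of $\epsilon/(\lambda N)$ in $[-1/N,1/N]$. The reward is $r$, except in $\bot$, where it is $0$. Outside $\bot$, the commands act as follows:

- *idle* leaves the state unchanged;
- *store $s$* sets the state to $s$;
- *query $s'$* sends state $s$ to $\bot$ if $\Pi_{ss'}=1$, and leaves it unchanged otherwise.

Take an $\epsilon$-reduction with $K$ states and scale at most $B$. As in Section 5.3, apply Lemma 2 and round real rewards. The result has $K+2$ states and a terminal payoff bounded by $B$, and it values every action sequence within $2\epsilon$.

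Fix a smooth probability density $\rho_0$ supported on $[-2\gamma,2\gamma]$ that is constant and positive on $[-\gamma,\gamma]$. Let $L=\lceil C_1\log(SB/\epsilon)\rceil$ for a large constant $C_1$. Feed the reduction the following sequence, using *idle* unless stated otherwise:

1. one epoch with reward $0$ that stores a uniformly random $s$;
2. a move of size $w_0+X_0$, where $X_0$ is independent of $s$ and has density $\rho_0$;
3. the test;
4. one epoch with reward $0$ that queries $s'$;
5. a move of size $3\gamma$ over $\lceil3\gamma N\rceil$ epochs.

Parts 1, 3, 4 and 5 take at most $5\gamma N$ epochs, which leaves enough for part 2.

Let $W$ and $Y$ be the wealth and the state of the reduction at the end of the test. The true utility is $U(W)$ if $\Pi_{ss'}=1$, and $U(W+3\gamma)$ otherwise. Let $G_{s'}(y)$ be the expected payoff from $Y=y$ when $s'$ is queried. Define $p\times p$ matrices by

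$$F_k[s,s']=\mathbb E\big[G_{s'}(Y)\,e^{i\pi kW}\mid s\big].$$

**Stage 2: Show that $F_k$ has many large singular values.**

The density $\rho$ of $W$ is an average of translates of $\rho_0$. It is supported within $3\gamma$ of $w_0$, its derivatives are bounded by those of $\rho_0$, and $\rho(w_0)=\rho_0(0)$. Integration by parts gives

$$\mathbb E[U(W)e^{i\pi kW}]=\beta_k+O(k^{-3}),\qquad \beta_k=-\frac{\kappa\rho_0(0)\,e^{i\pi kw_0}}{(\pi k)^2}.$$

The function $U(w+3\gamma)$ is affine on the support of $\rho$, so $\mathbb E[U(W+3\gamma)e^{i\pi kW}]=O(k^{-3})$.

Given $s$, $s'$ and $W$, the expected payoff is within $2\epsilon$ of the true utility. Applying Bessel's inequality to each entry, we can write

$$F_k=\beta_k\Pi+E_k+E_k',\qquad \sum_k\|E_k\|_F^2=O(p^2\epsilon^2),\qquad\|E'_k\|_F=O(pk^{-3}),$$

where $\|\cdot\|_F$ is the Frobenius norm.

Let $M=\lfloor c_1\epsilon^{-2/3}\rfloor$. At least half of the $k\in[M,2M)$ satisfy $\|E_k\|_F=O(p\epsilon/\sqrt M)$, while $|\beta_k|$ is of order $M^{-2}$. Choose $c_1$ small, and then $c$ small. These $k$ then satisfy $\|F_k-\beta_k\Pi\|_F\le p|\beta_k|/16$.

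By Mirsky's inequality, the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. So at most $p/16$ singular values can move by more than $|\beta_k|\sqrt p/4$. For each of these $k$, the matrix $F_k$ therefore has at least $p/4$ singular values that are at least $|\beta_k|\sqrt p/4$.

**Stage 3: Apply Theorem 3.**

Let $\psi$ be the $s$th standard basis vector. Then $F_k[s,s']=p\,\mathbb E[u(k)_s\,G_{s'}(Y)]$, where $u(k)$ is taken at the end of the test. For every unit vector $x$, the Cauchy–Schwarz inequality gives

$$\|x^*F_k\|\le p^{3/2}B\,\big(x^*\Gamma(k)x\big)^{1/2}.$$

For the $k$ found in Stage 2, it follows that $\Gamma(k)$ has at least $p/4$ eigenvalues that are at least $(|\beta_k|/(4pB))^2$. If $C_1$ is large, this quantity exceeds $16^{-L}$, and $2M\le2^L$. Theorem 3 now gives

$$\frac M2\cdot\frac p4\cdot\min\{M,\sqrt N\}\le23LQ^2(K+2),$$

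which proves (b). □

### 6.2 Visible Levels

In the usual augmentation of a fully observable model, the policy sees the level. Call a tracker *visibly $\epsilon$-accurate* if $|\mathbb E\,g(Y_N)-\mathbb E\,U(W_N)|\le\epsilon$ for every randomized rule that chooses each reward from the rewards and levels seen so far. Under this requirement the grid is nearly optimal, so hiding the level is essential to Theorem 4(a).

**THEOREM 5.** *For $U$ as above and sufficiently small $\epsilon$, put $\Psi'=\epsilon^{-1}\min\{\sqrt N,\epsilon^{-1}\}$. There is a visibly $\epsilon$-accurate tracker with $O(\Psi')$ levels. If $N\ge C\log^4(1/\epsilon)$, every visibly $\epsilon$-accurate tracker has $\Omega(\Psi'/\log^9(1/\epsilon))$ levels, whatever the size of its payoff.*

**PROOF.** For the upper bound, use the grid $h\mathbb Z\cap[-1,1]$ with $1/h$ an integer. Start at $0$ and let $g=U$. On reading $r$ at level $y$, clip $y+r$ to $[-1,1]$ and round it without bias to a neighboring grid point. Clipping does not increase the distance to the true wealth. Rounding adds conditional variance at most $\min\{h^2/4,h/N\}$. Under every rule, therefore,

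$$\mathbb E(Y_N-W_N)^2\le\min\{Nh^2/4,\,h\}.$$

It suffices to take $h\le\max\{\epsilon/(\lambda\sqrt N),(\epsilon/\lambda)^2\}$.

For the lower bound, move to $w_0$, run the test with $L=\lceil\log_2(|\kappa|/\epsilon)\rceil$, and finish with a move of size $+\gamma$ or $-\gamma$. Let $W$ and $Y$ be the wealth and level after the test. Let $G_\pm(Y)$ be the expected payoffs under the two final moves, and put $e_\pm=G_\pm(Y)-U(W\pm\gamma)$.

One rule chooses the sign with the larger error, and another chooses the sign with the smaller error. Accuracy under both gives $\mathbb E|e_+-e_-|\le2\epsilon$. Since $|W-w_0|\le\gamma$, the difference $U(W+\gamma)-U(W-\gamma)$ equals $\kappa W$ plus a constant. So some function $\hat w$ satisfies $\mathbb E|W-\hat w(Y)|\le2\epsilon/|\kappa|$. With $\psi=1$ and $1\le k\le|\kappa|/(4\pi\epsilon)$, we get

$$\sqrt{\Gamma(k)}\ge\big|\mathbb E\,e^{i\pi k(W-\hat w(Y))}\big|\ge\tfrac12 .$$

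Thus $\mu(k)=1$ for all these $k$, and Theorem 3 gives the bound. □

### 6.3 Thresholds

When the agent maximizes the probability of reaching a target, as in [13], the gap between hidden and visible levels can be exponential.

**THEOREM 6.** *Let all rewards be multiples of $2^{-b}$ for an integer $b\ge1$, and let $0<\epsilon\le1/8$.*

*(a) For every nondecreasing $U$ with values in $[0,1]$, every problem has an $\epsilon$-reduction with $O(S\sqrt N\,b^3/\epsilon^2)$ states and scale $O(b)$.*

*(b) If $U(w)=\mathbf 1\{w\ge0\}$ and $2\le N\le2^b$, a tracker that is visibly $\epsilon$-accurate on such rewards has at least $2^b/12$ levels.*

**PROOF.** (a) Identify the $2^{b+1}+1$ multiples of $2^{-b}$ in $[-1,1]$ with a cyclic group. The indicator of an interval has Fourier coefficients $O(1/(1+|k|))$, and $U$ is a convex combination of such indicators and $0$. On these wealths, $U$ is therefore a cosine sum of amplitude $O(b)$.

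Sample $O(b^3/\epsilon^2)$ of its cosines independently, in proportion to their coefficients. Average them and multiply by the amplitude. By Hoeffding's inequality and a union bound, the result is within $\epsilon$ of $U$ at all these wealths with positive probability. Each term costs at most $1+\sqrt N$, so Theorem 1 gives the claim.

(b) Let $\mathcal X$ consist of the first $\lfloor N/2\rfloor\lfloor2^b/N\rfloor\ge2^b/6$ positive multiples of $2^{-b}$. In the first $\lfloor N/2\rfloor$ epochs, reach a uniformly random wealth $W\in\mathcal X$, and let $Y$ be the level at that time. For each $x\in\mathcal X$, fix a continuation with total reward $-x$, and let $G_x(Y)$ be its expected payoff.

As in Theorem 5, the oscillation (maximum minus minimum) of $x\mapsto G_x(Y)-\mathbf 1\{W\ge x\}$ has expectation at most $2\epsilon$. It is thus below $1/2$ with probability at least $1/2$. For a given level, this can happen for at most one value of $W$, because $\mathbf 1\{w\ge x\}-\mathbf 1\{w'\ge x\}$ has oscillation $1$ when $w\ne w'$. Hence there are at least $|\mathcal X|/2$ levels. □

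## 7. CONCLUSIONS AND RELATED WORK

The overhead of making a POMDP risk-neutral is governed by sparse trigonometric approximation of the utility, with frequency $\omega$ priced at $1+\min\{\omega,\sqrt N\}$. For the piecewise linear utilities of [16], this settles both concerns raised there about augmentation, up to logarithmic factors and for horizons that are at least polylogarithmic. In the worst case the state space must grow by a multiplicative factor. That factor can be stated in advance, and it is polynomially smaller than a grid requires. We have not optimized the logarithms or the constants, and Theorem 2 says nothing about the ends of the wealth range.

Augmentation by accumulated reward is developed by Bäuerle and Rieder for MDPs [4] and POMDPs [5]. Hou, Yeoh and Varakantham [13] treat threshold objectives with observed and with hidden costs. Recent finite constructions use grids [17] or automata that classify the total reward [8]. The random rounding in Theorem 5 is the categorical projection of [6].

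Expanding a utility in exponentials is also an established idea. Li and Deshpande [14] use Fourier series for stochastic combinatorial optimization. Afsardeir et al. [1] reduce POMDPs with sum-of-exponentials utilities to fully observable models with continuous states. Wenliang et al. [19] propagate features of the return, including sinusoids, by linear maps that need not be stochastic. These works do not bound the number of states of an equivalent ordinary POMDP.

The ingredients of our upper bounds are classical. The rate $M^{-3/2}$ for $M$-term trigonometric approximation of a kink is known from work of Maiorov [15]; see also [11]. Lemma 4 adds control of the cost. The sampling in Theorem 6(a) follows Bruck and Smolensky [10]. The link between rotations, polygons and stochastic matrices goes back to Dmitriev and Dynkin [12] and is standard in positive realization theory [7]. Randomly chosen cycles and rotations appear in small probabilistic and quantum automata [2, 3].

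The main new step is Theorem 3, and we know of no earlier counterpart to its consequence, Theorem 2. The eigenvalue bounds in [7, 12] concern a single fixed matrix. Streaming lower bounds for counting [9, 18] determine the number of bits up to a constant factor, which leaves the exponent in the number of levels open. Theorem 3 adds up the costs of many frequencies, tolerates weak correlations and permits time-dependent transitions. Its fourth stage is a version of Lindeberg's replacement method.

## APPENDIX

**LEMMA 1.** *Let $\omega\ge0$, and let $m\ge4\max\{1,\min\{\omega,\sqrt N\}\}$ be an integer. For $|r|\le1/N$, the point $e^{-1/N}e^{i\omega r}$ lies in the convex hull of the $m$th roots of unity.*

**PROOF.** Put $\beta=\pi/m\le\pi/4$. Let $a$ be the angle from $e^{i\omega r}$ to the nearest root, so that $a\le\min\{\omega/N,\beta\}$. In that direction, the boundary of the polygon has radius $\cos\beta/\cos(\beta-a)$. We have

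$$\ln\frac{\cos(\beta-a)}{\cos\beta}\le a\tan\beta\le\frac{4a}m .$$

If $\omega\le\sqrt N$, this is at most $4\omega/(mN)\le1/N$. Otherwise it is at most $4\pi/m^2\le1/N$. The radius is therefore at least $e^{-1/N}$. Explicit weights are obtained by mixing the two adjacent roots with the uniform distribution, whose mean is $0$. □

**LEMMA 2.** *An ordinary POMDP with one observation, $K$ states and scale at most $B$ can be replaced by one with $K+2$ states whose only reward is a terminal payoff bounded by $B$, without changing the value of any action sequence.*

**PROOF.** Choose bounds $\beta_0,\dots,\beta_N$ on the absolute rewards of the epochs, with $\beta_N$ for the terminal reward and $\sum_t\beta_t=B$. Select epoch $t$ with probability $\beta_t/B$. This needs no memory: toss a time-dependent coin in each epoch until one succeeds.

If $t<N$ is selected and the current reward is $x$, jump to one of two absorbing states with payoffs $\pm B$, choosing the probabilities so that the mean payoff is $Bx/\beta_t$. If $t=N$ is selected, pay $Bx/\beta_N$, where $x$ is the terminal reward. The expected payoff equals the original expected total reward. □

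**LEMMA 3.** *Let $\Phi$ be a finite subset of $\mathbb R/2\pi\mathbb Z$, and let $E$ be the union of the arcs of length $\vartheta>0$ centered at its points. Let $\xi_t$ be a sum of $t$ independent fair signs $\pm\frac12$, and let $V$ be independent and uniform on $[-\frac12,\frac12]$. Define $f_t(x)=\mathbb P(x+\vartheta(\xi_t+V)\in E)$. Then:*

*(a) $f_0=1$ on $\Phi$, and $f_{t+s}(x)=\mathbb E f_t(x+\vartheta\xi_s)$;*

*(b) $f_t$ has Lipschitz constant at most $1/(\vartheta\sqrt{t+1})$;*

*(c) $f_t\le|\Phi|\big((t+1)^{-1/2}+\vartheta/(2\pi)\big)$.*

**PROOF.** Part (a) is immediate. The density of $\xi_t+V$ is a step function whose heights are binomial probabilities. So $\vartheta(\xi_t+V)$ has a unimodal density with maximum

$$H=\vartheta^{-1}2^{-t}\binom t{\lfloor t/2\rfloor}\le\frac1{\vartheta\sqrt{t+1}} .$$

This density has total variation $2H$. Translating it by $x$ therefore changes the probability of any set by at most $H|x|$, which proves (b).

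Each superlevel set of the density is an interval, and an interval of length $l$ meets a coset of $2\pi\mathbb Z$ in at most $1+l/(2\pi)$ points. Integrating over the heights shows that the density wrapped onto the circle is at most $H+1/(2\pi)$. Since $E$ has length at most $|\Phi|\vartheta$, part (c) follows. □

**LEMMA 4.** *Let $U$ be continuous and piecewise linear on $[-1,1]$. For every integer $M\ge2$ there is a cosine sum $T$ with*

$$\max_{[-1,1]}|T-U|=O\big(M^{-3/2}\sqrt{\log M}\big),\qquad \Lambda(T)=O\big(M\min\{M,\sqrt N\}\big),\qquad\operatorname{amp}(T)=O(1).$$

*The constants depend only on $U$.*

**PROOF.** Expand $U(w)=\sum_{k\ge0}a_k\cos(\pi k(w+1)/2)$. Integration by parts gives $a_k=O(k^{-2})$. Discard the terms with $k>M^{3/2}$, which causes an error of $O(M^{-3/2})$.

Keep each remaining term independently with probability $p_k$, where $p_k=1$ for $k\le M$ and $p_k=(M/k)^{5/2}$ otherwise. Divide each kept coefficient by $p_k$, and call the result $T$.

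At a fixed $w$, the sampling error is a sum of independent terms with mean zero. Each term is $O(k^{1/2}M^{-5/2})=O(M^{-7/4})$, and their variances total

$$O\Big(M^{-5/2}\sum_{k>M}k^{-3/2}\Big)=O(M^{-3}).$$

By Bernstein's inequality and a union bound, with probability at least $3/4$ the sampling error is $O(M^{-3/2}\sqrt{\log M})$ at all points of a grid of spacing $M^{-3}$. Its derivative is $O(M^{3/2}\cdot M^{3/2}\cdot M^{-7/4})=O(M^{5/4})$, so the same bound holds between grid points.

We have $\sum_kp_k=O(M)$ and $\sum_kkp_k=O(M^2)$, so the expected cost is $O(M\min\{M,\sqrt N\})$. The expected amplitude is at most $\sum_k|a_k|=O(1)$. By Markov's inequality, all three bounds hold together with probability at least $1/2$. □
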